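# A Gaussian Experiment for Conditional Incremental Effects with Rough Nuisance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional incremental effects describe how the effect of multiplying the odds of treatment varies across subjects, and they are identified without positivity. When the nuisance functions are too rough for first-order methods, optimality results for conditional effects have been obtained one question at a time. We show that, up to logarithmic factors, these questions reduce to a single Gaussian experiment. We assume a bounded outcome, an $\alpha$-smooth propensity score, an unknown $\alpha$-smooth covariate density on $[0,1]^d$ that is bounded below, and $\beta$-smooth outcome regressions, with $\beta\le\alpha$ and $\alpha+\beta\le d/2$. The effect is a $\gamma$-smooth function of $d_0$ covariates, with $\gamma>\max(\alpha+\beta,d_0/2)$. Then $n$ observations can be randomized into a sequence of independent white noise observations of the effect, where the one with sample size $N$ has an unknown bias of size at most $(N/n^2)^{(\alpha+\beta)/d}$. Conversely, for effects bounded by an explicit constant, this sequence can be randomized into causal data with the same effect. Both results hold for the conditional incremental derivative and contrast effects without positivity, and for the conditional average treatment effect under positivity. We use them to find, up to logarithms, the optimal length of a confidence interval for the variance of the conditional effect at every small level of heterogeneity, including none. The answer can involve a fractional power of the true variance, in a regime that ordinary regression does not have.

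## 1 Introduction

A treatment rarely affects all subjects equally, and it can rarely be given to all of them or withheld from all of them. A hospital, for instance, can make admission to intensive care somewhat easier, and may want to know which patients would gain. Incremental interventions model such a change by multiplying the odds of treatment by a factor $\delta$ (Kennedy, 2019). McClean, Branson and Kennedy (2022) introduced conditional versions of these effects, including a contrast effect (CICE) and a derivative effect (CIDE). They also proposed the variance of the latter (V-CIDE) as a measure of heterogeneity. None of these estimands needs positivity.

Their estimators rest on first-order influence functions. In particular, their inference for the V-CIDE needs the propensity score to be estimated faster than $n^{-1/4}$. They also noted that this inference degenerates when there is no heterogeneity, and they used a conservative variance there. This leaves open how much the data can say about a conditional incremental effect when the nuisance functions are rough, and how precisely weak heterogeneity can be measured.

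For related estimands, the rough regime has been studied one problem at a time.

- Robins et al. (2008, 2009) found the minimax rate for certain average effects, using higher-order influence functions.
- Kennedy et al. (2024) found the rate for the conditional average treatment effect (CATE) at a point.
- Liu and Neykov (2026) treated global risks for the CATE, and Hou and Li (2026) studied the role of the covariate density.

Each such result needs its own estimator and its own mixture of hard distributions. In regression and density estimation, this repetition is avoided by asymptotic equivalence to Gaussian white noise (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 2002). We know of no counterpart for causal effects in the rough regime, where the rates differ from those of white noise.

This paper gives one. Informally, a causal sample of size $n$ is worth one regression sample of each size $N=n,\ n/2^d,\ n/4^d,\dots$, where the sample of size $N$ is biased by at most $(N/n^2)^{(\alpha+\beta)/d}$. We call this collection the *ladder*. To see where it comes from, note that about $N=n^2h^d$ pairs of subjects have covariates within distance $h$, and that comparisons at this distance leave confounding of order $h^{\alpha+\beta}$. Our theorems say that all of these comparisons are available at once, and that in the worst case the data contain nothing else about the effect.

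### 1.1 Contribution and Structure

All results hold in the smoothness model of Section 2, for fixed intervention parameters, and up to logarithmic factors.

In Section 3 we construct a randomization from causal data to the ladder (Theorem 1) and, for effects bounded by an explicit constant, one in the other direction (Theorem 2). Thus, for every bounded loss and every class of such effects, the causal minimax risk lies between two Gaussian minimax risks. The same ladder describes incremental effects without positivity and the CATE with positivity.

In Section 4 we find the optimal length of a confidence interval for the V-CIDE as a function of its true value (Theorem 3). One interval attains this length at all values simultaneously. Section 5 discusses limitations, and the proofs are in the appendix.

Several tools are borrowed. Truncating a multiscale expansion of a polynomial functional goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Estimating each factor on its own sample follows Newey and Robins (2018) and McClean et al. (2024). Sampling from the positive part of a signed kernel is used by Lou, Bresler and Pananjady (2024). Hiding an effect behind correlated perturbations of two nuisance functions is due to Robins et al. (2009), and sampling by substituting unbiased estimates into a polynomial is the idea behind Bernoulli factories (Keane and O'Brien, 1994). The main new ingredient is a perturbation on many scales at once, whose fine scales integrate out exactly and whose law can be simulated from Gaussian data.

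### 1.2 Notation

We write $\mathbb E$ and $\mathbb V$ for expectation and variance, and $\mathrm{TV}$ for total variation distance. The Hölder norm $\|g\|_{C^r}$ controls the derivatives of $g$ up to order $\lceil r\rceil-1$, and the Hölder seminorm of order $r-\lceil r\rceil+1$ of the highest ones. Constants $c,C$ depend only on the fixed parameters of the model. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when this holds in both directions. We write $x\lessapprox y$ when $x\le(\log n)^Cy$ for large $n$. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$, uniformly over the model. A *randomization* is a Markov kernel that does not depend on the unknown distribution.

## 2 Estimands and the Smoothness Model

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$. The covariates $X\in[0,1]^d$ have density $f$, the treatment is $A\in\{0,1\}$, and the outcome is $Y\in[0,1]$. Let $V$ be the first $d_0$ coordinates of $X$, where $1\le d_0\le d$. Define
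$$\pi(x)=\mathbb E(A\mid X=x),\qquad \nu_1(x)=\mathbb E(AY\mid X=x),\qquad \nu_0(x)=\mathbb E\{(1-A)Y\mid X=x\}.$$
With $\mu_a(x)=\mathbb E(Y\mid A=a,X=x)$, we have $\nu_1=\pi\mu_1$ and $\nu_0=(1-\pi)\mu_0$. Unlike $\mu_a$, the functions $\nu_a$ are well defined when positivity fails. Note that
$$\operatorname{cov}(A,Y\mid X)=(1-\pi)\nu_1-\pi\nu_0=\pi(1-\pi)(\mu_1-\mu_0).$$

An incremental intervention replaces $\pi$ by $q(\pi;\delta)=\delta\pi/(\delta\pi+1-\pi)$. The CIDE is the derivative in $\delta$ of the resulting mean outcome given $V$. The CICE is the difference of these means at $\delta_u>\delta_l>0$. Under consistency and exchangeability, Propositions 1 and 2 of McClean, Branson and Kennedy (2022) identify both effects as
$$\tau_P(v)=\mathbb E\left[\frac{\operatorname{cov}(A,Y\mid X)}{\Delta\{\pi(X),1-\pi(X)\}}\ \Big|\ V=v\right],\tag{1}$$
with $\Delta$ as in the table below. The CATE given $V$ has the same form under positivity. The constants $\kappa$ and $\chi$ are used later.

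| Effect | $\Delta(x,y)$ | $\kappa$ | $\chi$ |
|---|---|---|---|
| CIDE | $(\delta x+y)^2$ | $0$ | $4\delta$ |
| CICE | $(\delta_ux+y)(\delta_lx+y)/(\delta_u-\delta_l)$ | $(\delta_u-\delta_l)/(\delta_u+\delta_l)$ | $2/\kappa$ |
| CATE | $xy$ | $1$ | $2$ |

We fix one of these effects and study the observed data functional (1). The model $\mathcal P$ consists of all distributions satisfying the following assumptions, with known constants.

**Assumption 1 (Rough nuisance functions).** We have $f\ge1/R$, and $\|f\|_{C^\alpha}$, $\|\pi\|_{C^\alpha}$, $\|\nu_0\|_{C^\beta}$, $\|\nu_1\|_{C^\beta}$ are at most $R$. Here $0<\beta\le\alpha$ and $\alpha+\beta\le d/2$.

**Assumption 2 (Smoother effect).** We have $\|\tau_P\|_{C^\gamma}\le R_0$, where $\gamma>\max(\alpha+\beta,d_0/2)$.

**Assumption 3 (Positivity, for the CATE only).** If the effect is the CATE, then $1/R\le\pi\le1-1/R$.

The condition on $\nu_a$ holds, after adjusting $R$, whenever $\mu_0$ and $\mu_1$ are $\beta$-smooth. For the incremental effects, $\pi$ may equal zero or one on large sets. Throughout, $R$ is at least a constant determined by the other parameters. We abbreviate
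$$s=\frac{\alpha+\beta}{d}\le\frac12,\qquad \eta=\frac{d_0}{\gamma}<2,\qquad \mathcal T_0=\Big\{\tau:\ \|\tau\|_{C^\gamma}\le R_0,\ \|\tau\|_\infty\le\frac1{4\chi}\Big\}.$$

## 3 A Gaussian Experiment for Conditional Effects

For $l\ge0$, let
$$N_l=n2^{-ld},\qquad b_l=(N_l/n^2)^s,$$
and let $L$ be the largest $l$ with $N_lb_l^2\ge1$. Then $L\lesssim\log n$, and
$$b_L\asymp N_L^{-1/2}\asymp\epsilon_n:=n^{-2s/(1+2s)}.$$

**Definition 1 (Ladder).** In the experiment $\mathcal G_n(\lambda)$ we observe the *rungs*
$$dW_l(v)=\{\tau(v)+\zeta_l(v)\}\,dv+\frac{\lambda}{\sqrt{N_l}}\,dB_l(v),\qquad v\in[0,1]^{d_0},\quad l=0,\dots,L.$$
The $dB_l$ are independent standard white noises. The biases $\zeta=(\zeta_l)$ are unknown functions, called *admissible* if $\|\zeta_l\|_\infty\le\lambda b_l$ for every $l$. We write $G^\lambda_{\tau,\zeta}$ for the law of the observations.

Rung $0$ has the full sample size and the largest bias. On rung $L$, bias and noise are of the same order. The factor $\lambda$ scales both, and it will be a power of $\log n$.

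### 3.1 From causal data to the ladder

**Theorem 1.** *Under Assumptions 1–3, there are a constant $C$ and randomizations $K_n$ with the following property. Let $\lambda=(\log n)^C$. For each $P\in\mathcal P$ there is a distribution $\Gamma_P$ on admissible biases such that*
$$\sup_{P\in\mathcal P}\ \mathrm{TV}\Big(K_nP^n,\ \int G^\lambda_{\tau_P,\zeta}\,d\Gamma_P(\zeta)\Big)\to0.$$

Theorem 1 turns any procedure for the ladder into a procedure for causal data with the same guarantee. The procedure need not be linear or stable in any sense.

To build rung $l$, we approximate (1) by a polynomial in five observable densities and expand each factor over dyadic scales. We keep the terms that can be estimated from at least about $N_l$ groups of nearby subjects. We then sample these terms in a way that yields independent pseudo-outcomes, whose local averages are converted to Gaussian variables.

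### 3.2 From the ladder to causal data

**Theorem 2.** *Under Assumptions 1–3, let $\lambda=(\log n)^{-13}$. There are randomizations $K_n'$ with the following property. For large $n$, each $\tau\in\mathcal T_0$ and each admissible $\zeta$, there is a distribution $\Gamma_{\tau,\zeta}$ on $\{P\in\mathcal P:\tau_P=\tau\}$ such that*
$$\sup_{\tau,\zeta}\ \mathrm{TV}\Big(K_n'G^\lambda_{\tau,\zeta},\ \int P^n\,d\Gamma_{\tau,\zeta}(P)\Big)\to0.$$
*The distributions in the support of $\Gamma_{\tau,\zeta}$ have binary outcomes and propensity scores bounded away from zero and one.*

Theorem 2 says that someone who sees only the ladder can produce causal data whose effect is exactly the unknown $\tau$. In that data, the difference between the means of two neighboring rungs becomes confounding at one spatial scale. This confounding is visible only where two subjects are that close. Such pairs are about as numerous as the sample size of the rung, so the rung holds enough information to simulate them.

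### 3.3 Consequences

Fix any class $\mathcal T_n\subseteq\mathcal T_0$ and any loss with values in $[0,1]$ that depends on $\tau$ and on a decision. Both may change with $n$. Let $\mathcal R_n$ be the minimax risk of randomized procedures over $\{P\in\mathcal P:\tau_P\in\mathcal T_n\}$. Let $\mathcal R_n^G(\lambda)$ be the minimax risk in $\mathcal G_n(\lambda)$, over $\tau\in\mathcal T_n$ and admissible biases.

**Corollary 1.** *Under Assumptions 1–3, uniformly over classes and losses,*
$$\mathcal R_n^G\{(\log n)^{-13}\}-o(1)\ \le\ \mathcal R_n\ \le\ \mathcal R_n^G\{(\log n)^C\}+o(1).$$

This covers error probabilities for estimation in any norm, for tests, and for confidence sets, under any further restriction on $\tau$. As a check, we recover a known exponent.

**Corollary 2.** *Let $r_n=\max\{n^{-1/(2+\eta)},\,n^{-2/(2+\eta+1/s)}\}$. Under Assumptions 1–3, some estimator has $\|\widehat\tau-\tau_P\|_\infty\lessapprox r_n$ with probability tending to one, uniformly over $\mathcal P$. At any fixed point and for large $n$, every estimator has error $\gtrapprox r_n$ with probability at least $1/3$ under some $P\in\mathcal P$.*

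For the CATE with $V=X$, this is the rate of Kennedy et al. (2024), who obtain it without logarithms under different conditions on $f$. In the ladder, both bounds take a few lines.

**Remark 1.** The ladder is the same for all three effects. In this sense, learning an incremental effect without positivity is as hard as learning the CATE with positivity. Moreover, the distributions in Theorem 2 satisfy positivity, so assuming it would not improve these worst-case rates.

## 4 Measuring Effect Heterogeneity with the V-CIDE

Let $\Psi(P)=\mathbb V\{\tau_P(V)\}$. For the derivative effect this is the V-CIDE, and for the CATE it is the variance studied by Levy et al. (2021). Its influence function vanishes when $\Psi=0$, a difficulty also met by Luedtke, Carone and van der Laan (2019) and Williamson et al. (2023). The attainable precision should therefore improve as $\Psi$ decreases. To say by how much, define
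$$\rho_n=\max\big\{n^{-2/(4+\eta)},\ n^{-4/(4+\eta+2/s)}\big\}$$
and, for $\theta\ge0$,
$$e_n(\theta)=\theta\,\epsilon_n+\big(\theta^{\,1-s\eta}\,n^{-3s}\big)^{1/(1+2s)}+\rho_n^2.\tag{2}$$

**Theorem 3.** *Under Assumptions 1–3, there are constants $C,\theta_0>0$ such that the following hold.*

*(i) There is an interval $\widehat I_n$ with*
$$\inf_{P\in\mathcal P}P^n\Big[\Psi(P)\in\widehat I_n\ \text{ and }\ |\widehat I_n|\le(\log n)^Ce_n\big\{\sqrt{\Psi(P)}\big\}\Big]\to1.$$

*(ii) Let $n$ be large and $0\le\theta\le\theta_0$. Suppose an interval covers $\Psi(P)$ with probability at least $0.9$ for every $P\in\mathcal P$. Then for some $P\in\mathcal P$ with $\Psi(P)\le\theta^2$, its length is at least $(\log n)^{-C}e_n(\theta)$ with probability at least $1/2$.*

The first term of (2) is the error for an average effect, scaled by the size of the heterogeneity. The last term is the length attainable when there is no heterogeneity. In particular, rejecting homogeneity when $0\notin\widehat I_n$ gives a test whose error probabilities vanish once $\Psi$ exceeds $\rho_n^2$ by a large enough logarithmic factor.

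For a quadratic functional in ordinary regression, terms of these two kinds are all that appear. The middle term of (2) is different. It arises when the heterogeneity is strong enough to detect but too weak for its shape to be estimated. The bias must then be removed along a direction that is known only noisily. Our estimator does this by pairing precise but biased rungs with noisy but nearly unbiased ones.

For example, let $d=5$, $\alpha=\beta=1$ and $d_0=\gamma=3$. Up to logarithms, the optimal length is
$$\Psi^{1/2}n^{-4/9}+\Psi^{1/6}n^{-2/3}+n^{-4/5}.$$
The middle term dominates when $n^{-4/5}\ll\Psi\ll n^{-2/3}$, which is the whole range between detecting heterogeneity and estimating it. Root-$n$ inference is impossible over this model, yet near homogeneity the interval is far shorter than $n^{-1/2}$.

## 5 Discussion

We showed that, in a rough smoothness model, inference on a conditional incremental effect reduces in both directions to a Gaussian experiment with no propensity score or outcome regression in it. We used this to determine how precisely effect heterogeneity can be measured.

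The results have limits. The comparison loses logarithmic factors and treats the nuisance parameters in the worst case, so it is weaker than asymptotic equivalence in Le Cam's strict sense and gives no sharp constants. The randomizations need the smoothness to be known, and they are not meant for practical use. We assume that the covariate density is as smooth as the propensity score; rougher densities can change the rates (Aronow and Lopatto, 2026; Hou and Li, 2026). Finally, we do not characterize the cases $\beta>\alpha$ or $\gamma\le\max(\alpha+\beta,d_0/2)$.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics* 24.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1.

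Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics* 11.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

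Levy, J., van der Laan, M., Hubbard, A. and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. *Journal of Causal Inference* 9.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Luedtke, A., Carone, M. and van der Laan, M. J. (2019). An omnibus non-parametric test of equality in distribution for unknown functions. *Journal of the Royal Statistical Society B* 81.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

McClean, A., Branson, Z. and Kennedy, E. H. (2022). Nonparametric estimation of conditional incremental effects. arXiv:2212.03578.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

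Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association* 118.

## A Proofs for Results in Section 3

Throughout, $n$ is large and piecewise polynomials have degree at most $\lceil\gamma\rceil$. The $L_2$ projection onto piecewise polynomials on cubes of side $h$ is bounded in supremum norm. For $r\le\gamma$, it approximates a function $g$ uniformly to within $C\|g\|_{C^r}h^r$.

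### A.1 Two elementary randomizations

**Lemma 1.** *(a) A $N(\theta,\sigma^2)$ variable with $\sigma$ known can be randomized into $m$ independent $N(\theta,m\sigma^2)$ variables. The same holds for white noise observations.*

*(b) Let $m=\lceil\log n\rceil$. Let $\widehat\theta_0,\dots,\widehat\theta_m$ be i.i.d. with mean $\theta$ and variance at most a known $\sigma^2$, and suppose $\Pr(|\widehat\theta_j-\theta|>\sigma)$ is negligible. Then they can be randomized into a variable whose law is within negligible total variation of $N\{\theta,(8m\sigma)^2\}$.*

*Proof.* For (a), add $\sigma\sqrt m\,(G_j-\bar G)$ to the observation, where $G_1,\dots,G_m$ are independent standard normal variables or white noises.

For (b), condition on $\widehat\theta_0$ and assume $|\widehat\theta_0-\theta|\le\sigma$. Let $\xi_j$ be $(\widehat\theta_j-\widehat\theta_0)/(8m\sigma)$ clipped to $[-1/(4m),1/(4m)]$. By Cauchy–Schwarz, its mean $\vartheta$ differs negligibly from $(\theta-\widehat\theta_0)/(8m\sigma)$. Let $\phi$ be the standard normal density, let $\mathrm{He}_j(w)=\mathbb E(w+iG_1)^j$ be the Hermite polynomials, and put
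$$k(w)=\sum_{j=0}^m\xi_1\cdots\xi_j\,\frac{\mathrm{He}_j(w)}{j!}.$$
Orthogonality gives $\int k\phi=1$ and $\int k^2\phi\le2$. For $|w|\le m$ we have $|\mathrm{He}_j(w)|\le(|w|+\sqrt j)^j\le(2m)^j$, so $|k(w)-1|\le e^{1/2}-1<1$. By Cauchy–Schwarz, the negative part of $k\phi$ therefore has mass at most $2e^{-m^2/4}$.

Draw $w$ from the normalized positive part of $k\phi$. Its density is negligibly close in $L_1$ to $\phi\,\mathbb Ek$. Now $\mathbb Ek$ is the Hermite expansion of $\phi(w-\vartheta)/\phi(w)$ truncated at degree $m$, and the squared $L_2(\phi)$ error $\sum_{j>m}\vartheta^{2j}/j!$ is negligible. Output $\widehat\theta_0+8m\sigma w$. ∎

### A.2 Proof of Theorem 1

Define five functions on $[0,1]^d$:
$$p_1=f\pi,\qquad p_2=f(1-\pi),\qquad p_3=f_V,\qquad p_4=f\nu_1,\qquad p_5=f\nu_0,$$
where $f_V$ is the density of $V$. The first three are $\alpha$-smooth and the last two are $\beta$-smooth.

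An observation can be turned into a *marked point of type $j$*. This is a pair $(X',T)$ with $T\in[0,1]$ and $\mathbb E\{T\varphi(X')\}=\int\varphi p_j$ for bounded $\varphi$. The five marks are $A$, $1-A$, $1$, $AY$ and $(1-A)Y$. The location is $X'=X$, except that for type 3 the coordinates outside $V$ are replaced by independent uniforms. In every case, $X'$ has density at most $R$.

**Step 1: a polynomial approximation.** Write $x=(v,w)$ and $\Delta^*=p_3\Delta(p_1,p_2)$. Since $\Delta$ is homogeneous of degree two,
$$\tau(v)=\int\frac{(p_1+p_2)(p_2p_4-p_1p_5)}{\Delta^*}\,dw,$$
with no integral if $d_0=d$. We have $\Delta^*\ge c$. For the incremental effects this holds because $\delta p_1+p_2\ge\min(\delta,1)f$, and for the CATE it holds by Assumption 3.

Use a quarter of the sample to form histograms of $p_1,p_2,p_3$ on cubes of volume $\asymp n^{-1/2}$. After truncation, they give $\widehat\Delta\ge c$ with $\|\widehat\Delta-\Delta^*\|_\infty\le n^{-c'}$, with probability tending to one. We condition on this part of the sample and on this event.

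For a large fixed $j^*$, the sum $\widehat\Delta^{-1}\sum_{j\le j^*}(1-\Delta^*/\widehat\Delta)^j$ equals $1/\Delta^*+O(1/n)$. Hence, up to $O(1/n)$, the integrand is a sum of boundedly many monomials
$$a(x)\,p_{j_1}(x)\cdots p_{j_r}(x).$$
Here $a$ is known and bounded, $r$ is bounded, and exactly one factor is $p_4$ or $p_5$.

**Step 2: truncating the scales.** Choose $i_0$ with $2^{i_0d}\le n<2^{(i_0+1)d}$, and call the dyadic cubes of side $2^{-i_0}$ *base cubes*. Since $N_L\ge1$, we have $L\le i_0$. Let $\Pi_i$ project onto piecewise polynomials on dyadic cubes of side $2^{-i_0-i}$. Set $D_0=\Pi_0$ and $D_i=\Pi_i-\Pi_{i-1}$.

The kernel $D_i(x,x')$ is bounded by $Cn2^{id}$. It vanishes unless $x$ and $x'$ lie in the same dyadic cube of side $2^{-i_0-(i-1)_+}$. Also $\|D_0p_j\|_\infty\le C$. For $i\ge1$ we have $\|D_ip_j\|_\infty\lesssim2^{-\alpha(i_0+i)}$ when $j\le3$, and the same bound with $\beta$ when $j\ge4$.

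Replace each factor $p_j$ by $\sum_{i\le C\log n}D_ip_j$, at a cost of $O(1/n)$. This produces $\lessapprox1$ terms of the form $a\prod_{k=1}^rD_{i_k}p_{j_k}$. For rung $l$, keep the terms with
$$\sum_{k}i_k-\max_ki_k\le l.\tag{3}$$
Every discarded term is $O(b_l)$, where $b_l\asymp2^{-(\alpha+\beta)(i_0+l)}$. There are two cases.

- If exactly two indices are positive, both exceed $l$. The claim follows because $\alpha\ge\beta$ and only one factor is $\beta$-smooth.
- If at least three are positive, the indices of the $\alpha$-smooth factors sum to more than $l$. The term is then $\lesssim2^{-(2\alpha+\beta)i_0-\alpha l}$, which suffices because $\alpha i_0\ge\beta l$.

Let $\tau_l(v)$ be the integral over $w$ of the sum of the kept terms. Then $\|\tau_l-\tau\|_\infty\lessapprox b_l$.

**Step 3: independent pseudo-outcomes.** Put $n'=n/(\log n)^3$, and suppose for now that fresh data are unlimited. A *draw for rung $l$* is made as follows.

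1. Pick one of the $K$ kept terms uniformly, and order its factors so that $i_1$ is the largest index.
2. Take a fresh marked point $(X',T)$ of type $j_1$. Draw $X^*$ uniformly from the dyadic cube $I$ of side $2^{-i_0-(i_1-1)_+}$ that contains $X'$. Set $w_1=T\,D_{i_1}(X^*,X')\,|I|$.
3. For each $k\ge2$, take a fresh Poisson sample of marked points of type $j_k$ with mean size $n'$, restricted to the base cube containing $X^*$. Let $w_k$ be the sum of $T\,D_{i_k}(X^*,X')/n'$ over its points $(X',T)$.
4. Return $V^*$, the first $d_0$ coordinates of $X^*$, together with $\xi=K\,a(X^*)\prod_kw_k$.

Given the chosen term, $X^*$ has density at most $R$, we have $|w_1|\le C$, and $\mathbb E\{w_1\varphi(X^*)\}=\int\varphi\,D_{i_1}p_{j_1}$. Given also $(X^*,w_1)$, the other weights are independent. They have means $D_{i_k}p_{j_k}(X^*)$ and second moments $\lessapprox2^{i_kd}$. By (3),
$$\mathbb E\{\xi\varphi(V^*)\}=\int\varphi\,\tau_l,\qquad \mathbb E(\xi^2\mid V^*)\lessapprox2^{ld}.$$
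Set $\xi=0$ if any restricted sample has more than $(\log n)^2$ points. This event has negligible conditional probability, so by Cauchy–Schwarz it changes $\tau_l$ negligibly in supremum norm. We absorb that change into $\tau_l$. Now also $|\xi|\lessapprox2^{ld}$.

Up to $n/4$ independent draws can be made from the actual data. Reserve $n/4$ observations for item 2. From the remaining half, form $\lceil(\log n)^2\rceil$ batches, each containing one Poisson sample of mean size $n'$ for every type and every position $k$. The $j$th draw that lands in a given base cube uses the restriction of batch $j$ to that cube.

Restrictions to distinct pairs of cube and batch are independent, so the draws have the joint law described above. The batches have expected total size $o(n)$, and each base cube receives $O(1)$ draws on average. By Chernoff's inequality and a union bound, the supply runs out with probability $o(1)$.

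**Step 4: Gaussian observations.** Partition $[0,1]^{d_0}$ into $J\asymp N_L$ dyadic cubes. Let $\{\varphi_k\}$ be an orthonormal basis of the piecewise polynomials, with each $\varphi_k$ supported on one cube and bounded by $C\sqrt J$. Split the basis into boundedly many families with disjoint supports.

For each rung, each family and each of $\lceil\log n\rceil+1$ replicates, make an independent Poisson$(n')$ number of draws. The expected total is $o(n)$. For each $\varphi_k$ in the family, compute
$$\widehat\theta=\frac1{n'}\sum\xi\,\varphi_k(V^*).$$
These statistics are independent across rungs, basis functions and replicates. Each has mean $\int\varphi_k\tau_l$ and variance $\lessapprox1/N_l$, and its summands are $\lessapprox\sqrt J/N_l\lesssim N_l^{-1/2}$. By Bernstein's inequality for Poisson sums, Lemma 1(b) applies with some $\sigma\lessapprox N_l^{-1/2}$.

Apply it to each of the $O(n\log n)$ coefficients. Add noise to reach standard deviation $\lambda N_l^{-1/2}$, and put pure noise on the orthogonal complement of the basis. Up to negligible total variation, we obtain independent white noise observations with drifts $\Pi\tau_l$, where $\Pi$ projects onto the span of the $\varphi_k$. Since $\eta<2$,
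$$\|\Pi\tau_l-\tau\|_\infty\lesssim\|\tau_l-\tau\|_\infty+J^{-1/\eta}\lessapprox b_l+N_L^{-1/2}\lesssim b_l.$$
So $\zeta_l=\Pi\tau_l-\tau$ is admissible when $C$ is large. It depends on $\widehat\Delta$, and averaging over $\widehat\Delta$ gives $\Gamma_P$. ∎

### A.3 Proof of Theorem 2

Put $t=\chi\tau$, so that $\|t\|_\infty\le1/4$.

**Step 1: a family of distributions with effect $\tau$.** Given small functions $U,U'$ on $[0,1]^d$, define a law $Q$ with $X$ uniform and
$$Q(2A-1=\sigma,\ 2Y-1=\sigma'\mid X)=\tfrac14\big\{(1+\sigma U)(1+\sigma'U')+\sigma\sigma'\,t\,(1+\kappa U)\big\}\tag{4}$$
for $\sigma,\sigma'=\pm1$. Then $\pi_Q=(1+U)/2$ and $\operatorname{cov}_Q(A,Y\mid X)=t(1+\kappa U)/4$. We obtain $P$ by thinning observations from $Q$.

- *CIDE.* Keep an observation with probability proportional to $\delta^{-A}$. Then $q(\pi_P;\delta)=\pi_Q$, and the $\mu_a$ are unchanged. Since $\partial_\delta q=q(1-q)/\delta$, the effect given $X$ is $\operatorname{cov}_Q/\delta=t/(4\delta)$.
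- *CICE.* Keep an observation with probability proportional to $\delta_l^{-A}$. With $r=\delta_u/\delta_l$, the effect given $X$ is $(r-1)\operatorname{cov}_Q/(r\pi_Q+1-\pi_Q)=\kappa t/2$.
- *CATE.* With probability $1/2$, output $(X,0,Y)$. Otherwise keep the observation only if $A=1$. The effect given $X$ is $\mathbb E_Q(Y\mid A=1,X)-\mathbb E_Q(Y\mid X)=\operatorname{cov}_Q/\pi_Q=t/2$.

In each case the effect given $X$ equals $\tau(V)$, so $\tau_P=\tau$. For a constant $|c_1|<1$, the covariate density is
$$f=\frac{1+c_1U}{1+c_1\int U}.\tag{5}$$
If $\|U\|_{C^\alpha}$ and $\|U'\|_{C^\beta}$ are small and $R$ is large, then $P\in\mathcal P$ and $\pi_P$ is bounded away from zero and one.

The thinning does not depend on $U$, $U'$ or $t$, and it keeps an observation with probability at least $c$. It therefore suffices to simulate a Poisson$(Cn)$ sample from $Q$, mixed over random $U$ and $U'$, and to output the first $n$ survivors.

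**Step 2: the random perturbations.** We use the multiresolution spaces on $[0,1]$ of Cohen, Daubechies and Vial (1993), with regularity above $\gamma$, and their tensor products. These spaces are nested and contain the polynomials of degree at most $\lceil\gamma\rceil$. At a small dyadic scale $h$, they have an orthonormal basis whose supports have diameter $O(h)$ and bounded overlap. Once rescaled to be bounded, the basis functions have $C^r$ norm $O(h^{-r})$ for $r\le\gamma$. The projection $\mathsf P_h$ is bounded in supremum norm and approximates $\tau$ uniformly to within $Ch^\gamma$.

Let $h_l=2^{-l}h_0$, with $h_0$ dyadic and $h_0^{-d}\asymp n\log n$. Let $\varrho=\min\{1,2(\alpha+\beta)/d_0\}$, so that $\varrho\gamma>\alpha+\beta$ by Assumption 2. Let $H_l\ge h_l$ be the smallest dyadic number that is at least $h_l^\varrho$. Then
$$h_l^{\alpha+\beta}\asymp b_l(\log n)^{-s},\qquad H_l^\gamma\le n^{-c}b_l,\qquad N_lH_l^{d_0}\gtrsim1/\log n\ \text{ for }l\le L.\tag{6}$$
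The last bound uses $H_l^{d_0}\ge h_l^{2(\alpha+\beta)}$ and $N_lb_l^2\ge1$.

Choose $L^+\lesssim\log n$ with $b_{L^+}\le n^{-2}$, and set $\zeta_l=0$ for $l>L$. Define $g_l=\chi\,\mathsf P_{H_l}(\tau+\zeta_l)$, so that $\|g_l-t\|_\infty\lesssim\lambda b_l$. For $1\le l\le L^+$, the function $g_{l-1}-g_l$, viewed on $[0,1]^d$, lies in the space at scale $h_l$. Hence
$$g_{l-1}-g_l=\sum_{k\text{ of level }l}z_k\psi_k',\qquad z_k=h_l^{-d}\int\psi_k'\,(g_{l-1}-g_l),\qquad|z_k|\lesssim\lambda b_l,\tag{7}$$
where the $\psi_k'$ are the basis functions multiplied by $h_l^{d/2}$. We call the indices $k$ *atoms*.

For each atom, take a smooth $\psi_k$ with values in $[0,1]$ that equals one on the support of $\psi_k'$. We may take it to be supported in a cube $I_k$ of side $Ch_l$, with $\|\psi_k\|_{C^\alpha}\lesssim h_l^{-\alpha}$. The atoms of one level split into boundedly many families whose cubes are separated by at least $h_l$.

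Independently over atoms, draw
$$u_k=\pm\frac{h_l^\alpha}{(\log n)^2},\qquad u_k'=\pm\frac{h_l^\beta}{(\log n)^2},$$
with each sign marginally uniform and $\mathbb E(u_ku_k')=z_k$. This is possible by (6), (7) and the choice of $\lambda$. Define
$$U=\sum_{S\ne\emptyset}\kappa^{|S|-1}\prod_{k\in S}u_k\psi_k,\qquad U'=\sum_ku_k'\psi_k',$$
where $S$ ranges over sets of atoms. Thus $1+\kappa U=\prod_k(1+\kappa u_k\psi_k)$, and $U=\sum_ku_k\psi_k$ when $\kappa=0$.

There are $O(\log n)$ families in all. Over each of them, $\sum u_k\psi_k$ has $C^\alpha$ norm $O\{(\log n)^{-2}\}$. Since $C^\alpha$ is an algebra, $\|U\|_{C^\alpha}\to0$, and similarly $\|U'\|_{C^\beta}\to0$. We let $\Gamma_{\tau,\zeta}$ be the law of the resulting $P$.

**Step 3: integrating out private atoms.** Generate the covariates $X_i$ as a uniform Poisson$(Cn)$ sample, and condition on them. Call an atom *shared* if $I_k$ contains at least two points, and *private* otherwise. The law of the treatments and outcomes is the expectation of the product over $i$ of (4).

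A private atom enters at most one factor. Let $U_-$ and $U_-'$ be the functions defined without it. Then
$$U=U_-+(1+\kappa U_-)u_k\psi_k,\qquad U'=U_-'+u_k'\psi_k'.$$
Since $\psi_k\psi_k'=\psi_k'$, averaging the braces in (4) over $(u_k,u_k')$ gives
$$(1+\sigma U_-)(1+\sigma'U_-')+\sigma\sigma'\,(t+z_k\psi_k')\,(1+\kappa U_-).$$
This is the same expression with $t$ shifted. Repeating the step, we may delete all private atoms, provided we replace $t(V_i)$ by
$$t_i=t(V_i)+\sum_{k\text{ private}}z_k\psi_k'(X_i)=g_0(V_i)-\sum_{k\text{ shared}}z_k\psi_k'(X_i)+O(n^{-2}).\tag{8}$$
The second equality follows by summing (7) over $l$.

The conditional law is therefore a known function $\mathcal Q(z,\mathbf t)$ of the shared $z_k$ and of $\mathbf t=(t_i)$. It is affine in each of these variables separately. We extend it as a polynomial to all real arguments, and its entries then still sum to one.

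**Step 4: the extension is a probability on a large box.** Link two points if they lie in a common $I_k$. Linked points are within distance $Ch_0$. The expected number of trees on $m$ linked points is at most
$$\frac{(Cn)^m}{m!}\,m^{m-2}(Ch_0^d)^{m-1}\lesssim n\Big(\frac C{\log n}\Big)^{m-1}.$$
So with probability tending to one, every connected component has at most $\log n$ points. On this event, we claim that $\mathcal Q$ is a probability distribution throughout the box
$$|z_k|\le\omega:=(\log n)^{-5},\qquad|t_i|\le1/2.\tag{9}$$

To see this, note that $\mathbb E(u_k^ru_k'^{\,r'})$ takes one of three forms. It equals $|u_k|^r|u_k'|^{r'}$ if $r$ and $r'$ are both even, it equals $z_k|u_k|^{r-1}|u_k'|^{r'-1}$ if both are odd, and it is zero otherwise. On the box, each form is at most $\omega^{(r+r')/2}$ in absolute value.

The braces in (4) for point $i$ equal $1+\sigma_i\sigma_i't_i\ge1/2$, plus a polynomial in the shared $(u_k,u_k')$ with no constant term. The point lies in $O(\log n)$ cubes $I_k$. So if we take absolute values of the coefficients and set every variable to $\sqrt\omega$, this polynomial is $O(\sqrt\omega\log n)$.

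The function $\mathcal Q$ factorizes over components. The factor for one component differs from the product of its constant terms by a relative error of at most
$$(1+C\sqrt\omega\log n)^{\log n}-1=o(1).$$
It is therefore positive, which proves the claim.

**Step 5: estimates from the ladder.** We request the following estimates, all to be independent and unbiased:

- one estimate of $g_0(V_i)$ for every point;
- one estimate of $z_k$ for every shared atom, and one more for each point in its cube $I_k$.

Let $\phi_{lj}$ be the orthonormal basis at scale $H_l$ on $[0,1]^{d_0}$. For $l\le L$, the ladder gives independent Gaussian observations of
$$\theta_{lj}=H_l^{-d_0/2}\int\phi_{lj}\,(\tau+\zeta_l),$$
with variances $\lambda^2/(N_lH_l^{d_0})$. By (7), each $z_k$ of level $l\le L$ is a known linear combination of boundedly many $\theta_{l-1,j}$ and $\theta_{lj}$, with bounded coefficients. Only basis functions whose support meets the projection of $I_k$ occur. The same holds for $g_0(V_i)$ in terms of the $\theta_{0j}$.

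An atom of level $l$ is shared with probability $\lesssim(nh_l^d)^2$, independently within each family. So the expected number of shared atoms of level $l$ or $l+1$ above the support of $\phi_{lj}$ is $\lesssim n^2h_l^dH_l^{d_0}\lesssim N_lH_l^{d_0}$. For $l=0$, the expected number of points above that support is also $\lesssim N_0H_0^{d_0}$.

We combine Chernoff's inequality, the bound on component sizes and (6). With probability tending to one, every $\theta_{lj}$ is needed at most
$$C\{N_lH_l^{d_0}+(\log n)^2\}\log n\ \lesssim\ N_lH_l^{d_0}(\log n)^4$$
times. Lemma 1(a) then meets all requests up to level $L$, with variances $\lesssim\lambda^2(\log n)^4=o(\lambda)$.

For atoms of level $l>L$, we use $N(0,\lambda)$ variables in place of $N(z_k,\lambda)$ variables. Level $l$ has $O(N_l)$ shared atoms on average, and $\sum_{l>L}N_lb_l^2\lesssim1$. On the event of Step 4, the total Kullback–Leibler divergence of these substitutions therefore has expectation $O(\lambda\log n)=o(1)$. We may thus treat these estimates as unbiased too.

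Combine the estimates as in (8). This gives independent Gaussian variables $\widehat z_k$ and $\widehat t_i$, with means $z_k$ and $t_i+O(n^{-2})$ and variances $O(\lambda)$ and $O(\lambda\log n)$. Clip them to the box (9). Since $|z_k|\le\omega/2$, $|t_i|\le1/3$ and $\omega^2/\lambda=(\log n)^3$, clipping changes their means negligibly. Finally, draw the treatments and outcomes from $\mathcal Q(\widehat z,\widehat{\mathbf t})$.

The estimates are independent and $\mathcal Q$ is affine in each argument, so the output has law $\mathcal Q(\mathbb E\widehat z,\mathbb E\widehat{\mathbf t})$. An affine map from $[-\omega,\omega]$ into probability distributions is $(2\omega)^{-1}$-Lipschitz in total variation. With probability tending to one there are $O(n\log n)$ arguments, each within $O(n^{-2})$ of its target. Hence the output is within $o(1)$ of $\mathcal Q(z,\mathbf t)$. All bounds are uniform in $\tau$ and $\zeta$. ∎

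### A.4 Proofs of the corollaries

*Corollary 1.* Compose a procedure with $K_n$ or with $K_n'$. The mixtures in Theorems 1 and 2 hold $\tau$ fixed, so the risk under a mixture is at most the maximal risk at that $\tau$. The approximation changes the risk by at most the total variation error. ∎

We record two facts for later use. Let $N(x)=\min(n,n^2x^{1/s})$, and let $\lambda$ be a fixed power of $\log n$.

**(F1)** For $x\gtrsim\epsilon_n$, there is a rung $l(x)$ with $b_{l(x)}\lesssim x$ and $N_{l(x)}\gtrsim N(x)$. Take the first rung with $b_l\le x$, or rung $L$ if there is none.

**(F2)** For $u>0$, the rungs with $\lambda b_l<u$ satisfy $\sum N_l\lessapprox N(u)$. On all other rungs, any bias bounded by $u$ is admissible.

*Corollary 2.* We have $N(r_n)r_n^{2+\eta}=1$ and $r_n\ge\epsilon_n$. Project rung $l(r_n)$ onto piecewise polynomials on $J\asymp r_n^{-\eta}$ cubes. With probability tending to one, the uniform error is $\lessapprox r_n+\sqrt{J/N(r_n)}\asymp r_n$. Theorem 1 gives the upper bound.

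For the lower bound, compare $\tau=0$, without bias, to a bump in $\mathcal T_0$ at the given point, with height $u$ and support of volume $\asymp u^\eta$. Cancel the bump by the bias on every rung with $\lambda b_l\ge u$. By (F2), the Kullback–Leibler divergence is $\lessapprox N(u)u^{2+\eta}$. This tends to zero when $u=r_n/(\log n)^{C'}$ and $C'$ is large. Theorem 2 and the two-point inequality finish the proof. ∎

## B Proofs for Results in Section 4

The definition of $\rho_n$ gives
$$\rho_n^{4+\eta}\ge n^{-2},\qquad\rho_n^{4+\eta+2/s}\ge n^{-4},\qquad N(\rho_n)^2\rho_n^{4+\eta}=1.\tag{10}$$
Also $\rho_n\ge\epsilon_n\ge n^{-1/2}$. The geometric mean of the first two inequalities shows that the middle term of $e_n(\rho_n)$ is at most $\rho_n^2$. Since $s\eta<1$, the function $e_n(\theta)$ increases, while $e_n(\theta)/\theta$ decreases. Hence
$$e_n(\theta)\le3\rho_n\max(\theta,\rho_n).\tag{11}$$

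### B.1 Proof of Theorem 3(i)

**Step 1: a Gaussian problem in a known Hilbert space.** Apply Theorem 1 to half of the sample. Halving $n$ affects only constants. Let $\|g\|_n^2$ be the empirical variance of $g(V)$ in the other half, and let $\mathcal H$ be the corresponding Hilbert space.

Since $\tau$ is bounded, Chebyshev's inequality gives, with probability tending to one,
$$\big|\|\tau\|_n^2-\Psi\big|\le(\log n)\sqrt{\Psi/n}.\tag{12}$$

Project each rung onto piecewise polynomials on $\asymp N_L$ dyadic cubes. The approximation error for $\tau$ is $O(b_L)$, and we absorb it into the bias. Since $N_L\le n$, with probability tending to one every cube has empirical mass $\lessapprox$ its volume. Then $\|g\|_n\lessapprox\|g\|_2$ for these piecewise polynomials.

Condition on the second half of the sample. Rung $l$ is now a Gaussian vector in $\mathcal H$ with mean $\tau+\zeta_l$, where $\|\zeta_l\|_n\lessapprox b_l$. Its covariance has operator norm $\lessapprox1/N_l$. By Lemma 1(a), we may use four independent copies of the ladder.

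Let $S_j$ be the image in $\mathcal H$ of the piecewise polynomials on $J_j=2^{jd_0}$ cubes, and let $E_j=S_j\ominus S_{j-1}$, with $S_{-1}=\{0\}$. Then $\dim E_j\lesssim J_j$, and the distance from $\tau$ to $S_j$ is $\lesssim J_j^{-1/\eta}$.

**Step 2: estimation given an upper bound.** Suppose we know a number $\theta\lessapprox1$ with $\theta\ge\max(\|\tau\|_n,\rho_n)$. Put $e=e_n(\theta)$, so that $e\le3\theta^2$ by (11). Keep the spaces $E_j$ with $J_j\le e^{-\eta/2}$. The rest of $\tau$ has squared norm $O(e)$.

Fix a kept $j$, and project all vectors onto $E_j$. The component $\tau_j$ has norm $\lesssim t$, where
$$t=\min(\theta,J_j^{-1/\eta})\gtrsim\sqrt e.$$
Let $x_i=2^i\sqrt e$ and $y_i=2^{-i}\sqrt e$, and let $m$ be the first $i\ge0$ with $x_i\ge t$. Then $x_m\asymp t$ and $y_m\asymp e/t\ge\epsilon_n$.

Write $W[x]$ and $W'[x]$ for rung $l(x)$ in two independent copies, and $\zeta[x]$ for its bias. Estimate $\|\tau_j\|_n^2$ by
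$$\widehat Q_j=\langle W[x_0],W'[y_0]\rangle+2\sum_{i=1}^m\big\langle W[x_i],\,W'[y_i]-W'[y_{i-1}]\big\rangle.$$
Because $x_0=y_0$, the terms linear in the biases telescope:
$$\mathbb E\widehat Q_j-\|\tau_j\|_n^2=2\langle\tau_j,\zeta[y_m]\rangle+\|\zeta[y_0]\|_n^2+2\sum_{i=1}^m\big\langle\zeta[x_i],\,\zeta[y_i]-\zeta[y_{i-1}]\big\rangle.$$
By (F1), this is $\lessapprox ty_m+(m+1)e\lessapprox e$.

The estimator is a sum of $O(\log n)$ inner products $\langle W[x],W'[y]\rangle$ with $e/t\lesssim y\le x\lesssim t$ and $xy\ge e$. Each has variance
$$\lessapprox\frac{t^2}{N(y)}+\frac{J_j}{N(x)N(y)}\ \lesssim\ \theta^2\epsilon_n^2+\frac{J_j}{n^2}+\frac{J_j}{n^4e^{1/s}}+\frac{J_j\,t^{1/s}}{n^3e^{1/s}}.$$
Each of the four terms is at most $e^2$.

- For the first, use $e\ge\theta\epsilon_n$.
- For the second and third, use $J_j\le e^{-\eta/2}$, $e\ge\rho_n^2$ and (10).
- For the fourth, note that $J_jt^{1/s}\le t^{1/s-\eta}\le\theta^{1/s-\eta}$. The required inequality $\theta^{1/s-\eta}\le n^3e^{2+1/s}$ says exactly that $e$ is at least the middle term of (2).

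Summing over the $O(\log n)$ kept spaces gives an estimator $\widehat Q$. By Chebyshev's inequality, $|\widehat Q-\|\tau\|_n^2|\lessapprox e_n(\theta)$ with probability tending to one, uniformly in $\theta$.

**Step 3: finding the upper bound.** Use the other two copies to compute $\widetilde Q=\langle W[\rho_n],W'[\rho_n]\rangle$, after projecting onto $S_j$ with $J_j\asymp\rho_n^{-\eta}$. By (10), $\sqrt{J_j}/N(\rho_n)\asymp\rho_n^2$ and $N(\rho_n)^{-1/2}\le\rho_n$. So, as an estimator of $\|\tau\|_n^2$, it has bias and standard deviation $\lessapprox\|\tau\|_n\rho_n+\rho_n^2$.

For a known power $\Lambda$ of $\log n$, it follows that
$$\big|\widetilde Q-\|\tau\|_n^2\big|\le\tfrac12\|\tau\|_n^2+\Lambda\rho_n^2$$
with probability tending to one. Set $\widehat\theta^{\,2}=2\max(\widetilde Q,0)+2\Lambda\rho_n^2$. On this event and (12),
$$\widehat\theta\ge\max(\|\tau\|_n,\rho_n),\qquad\sqrt\Psi\lessapprox\widehat\theta\lessapprox\max(\sqrt\Psi,\rho_n).$$

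Apply Step 2 with $\theta=\widehat\theta$. The error in (12) is $\lessapprox\widehat\theta\epsilon_n$. Hence, for $C'$ large, the interval $\widehat Q\pm(\log n)^{C'}e_n(\widehat\theta)$ covers $\Psi$ with probability tending to one. The monotonicity properties of $e_n$ and (11) give $e_n(\widehat\theta)\lessapprox e_n(\sqrt\Psi)$. ∎

### B.2 Proof of Theorem 3(ii)

We use random signs on disjoint bumps, as in Ingster and Suslina (2003), in the ladder with $\lambda=(\log n)^{-13}$.

**Step 1: a Hellinger bound.** For a vector $\mathsf m$, let $F_{\mathsf m}=\frac12N(\mathsf m,I)+\frac12N(-\mathsf m,I)$. Its score in a unit direction $\mathsf a$ is
$$(\mathsf a\cdot y)\tanh(\mathsf m\cdot y)-\mathsf a\cdot\mathsf m.$$
The Fisher information is at most one, which is its value when the sign is also observed. Since $|\tanh x|\le|x|$, it is also $\lesssim|\mathsf m|^2$ when $|\mathsf m|\le1$. Integrating along a segment bounds the squared Hellinger distance:
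$$H^2(F_{\mathsf m},F_{\mathsf m'})\lesssim|\mathsf m-\mathsf m'|^2\,\min\{1,\ |\mathsf m|^2+|\mathsf m'|^2\}.\tag{13}$$

**Step 2: the hypotheses.** Fix a nonzero smooth $\varphi$ supported inside the unit cube, with $\int\varphi=0$ and $\|\varphi\|_\infty\le1/2$. Let $c_\varphi=\int\varphi^2\le1/4$. Partition $[0,1]^{d_0}$ into $J$ equal cubes and place a rescaled copy $\varphi_j$ on each. Set $\Phi=\sum_j\sigma_j\varphi_j$, with independent uniform signs $\sigma_j$.

For small $t$, we have $t\Phi\in\mathcal T_0$ for some $J\asymp t^{-\eta}$. Suppose the drift on rung $l$ is $a_l\Phi$. Then the normalized coefficients along the $\varphi_j$ are sufficient. They form $J$ independent vectors with law $F_{\mathsf m}$, where $\mathsf m_l=a_l\sqrt{c_\varphi N_l/J}/\lambda$.

*First pair.* Let $\rho_n\le\theta\le\theta_0$ and $J\asymp\theta^{-\eta}$. The null has $\tau=\theta\Phi$ and no bias. The alternative has $\tau=(\theta-u)\Phi$, with bias $u\Phi$ on the rungs where $\lambda b_l\ge u$ and no bias elsewhere.

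By (F2), $|\mathsf m-\mathsf m'|^2\lessapprox n^2u^{2+1/s}/J$. Both squared norms are $\lessapprox n\theta^2/J$. By (13), the total squared Hellinger distance is
$$\lessapprox n^2u^{2+1/s}\min(1,n\theta^{2+\eta}).$$
For $C'$ large, this tends to zero when
$$u=(\log n)^{-C'}\,\frac{e_n(\theta)-\rho_n^2}{\theta}.$$
By (11), $u\le\theta$. The two values of $\int\tau^2$ differ by at least $c_\varphi\theta u\gtrapprox e_n(\theta)-\rho_n^2$.

*Second pair.* The null has $\tau=0$ and no bias. The alternative has $\tau=u\Phi$ with $J\asymp u^{-\eta}$, and its bias cancels $\tau$ on the rungs where $\lambda b_l\ge u$. By (F2) and (13), the total squared Hellinger distance is $\lessapprox N(u)^2u^{4+\eta}$. By (10), this tends to zero when $u=\rho_n/(\log n)^{C'}$. The two values of $\int\tau^2$ differ by $\gtrapprox\rho_n^2$.

**Step 3: transfer to causal data.** By Theorem 2, each pair gives two mixtures of laws $P^n$, with $P\in\mathcal P$, whose total variation distance tends to zero. It remains to compare $\Psi(P)$ with $\int\tau^2$.

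In (5), the function $U$ has mean zero at each point and $\|U\|_\infty\lesssim n^{-\alpha/d}$. Its values at points more than $Ch_0$ apart are independent. So for any fixed $g$,
$$\mathbb E\Big(\int gU\Big)^2\lesssim n^{-1-2\alpha/d}\int g^2.$$
Apply this with $g=1$, $g=\tau$ and $g=\tau^2$, and recall that $\int\tau=0$. We obtain
$$\Psi(P)=\int\tau^2+O_{\mathbb P}\big(n^{-1/2-\alpha/d}\,\|\tau\|_2\big).$$
Since $\rho_n\ge\epsilon_n\ge n^{-1/2}$, this error is of smaller order than the gap in either pair. Also, $\Psi(P)\le\theta^2$ with probability tending to one under the first null, and $\Psi(P)=0$ under the second.

Consider an interval with coverage at least $0.9$. Under the null mixture, it comes within a quarter of the gap of both values of $\int\tau^2$ with probability at least $0.8-o(1)$. Its length is then at least half the gap. So for some $P$ with $\Psi(P)\le\theta^2$, this length bound holds with probability at least $1/2$.

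If $e_n(\theta)\le3\rho_n^2$, use the second pair. Otherwise $\theta>\rho_n$ by (11), and the first pair has gap $\gtrapprox e_n(\theta)$. ∎
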